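\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Optimal Rates Between Internal and Swap Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Internal regret compares a learner with rules that replace one of its $d$ actions, and swap regret with rules that replace all of them. Lu et al.\ (2025) and Hait et al.\ (2025) interpolated between the two: a single algorithm can have regret $O(\sqrt{kT\log d})$ against every rule that replaces $k$ actions, for all $k$ at once. We determine the optimal form of this guarantee.

We give an algorithm with regret $O(\sqrt{kT\log(ek)})$ for all $k$ at once, with no dependence on $d$. For horizons $T\ge\mathrm{poly}(d)$ we prove that this is tight: any guarantee $\psi(k)\sqrt{kT}$ with $\psi$ nondecreasing has $\psi(k)=\Omega(\sqrt{\log(ek)})$ at every $k$.

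Most of the logarithm is the cost of not knowing $k$. When $k$ is known, the optimal regret lies between $\Omega(\sqrt{\Lambda kT})$ and $O(\Lambda\sqrt{kT})$, where $\Lambda=1+\log\min\{d/k,\log(ek)\}$. Finally, we find the minimax rate of every $\ell_q$ norm of the per-action regrets. A factor $\sqrt{\log d}$ appears exactly when $1<q\le2$.
\end{abstract}

\section{Introduction}

Internal regret and swap regret are the two standard ways to ask whether a learner could have done better by relabeling its own actions. Both are central to learning in games, since driving either one to zero on average makes the empirical play approach the set of correlated equilibria. Quantitatively they are far apart. With $d$ actions and $T$ rounds, the classical bounds are $O(\sqrt{T\log d})$ for internal regret, where one action is relabeled, and $O(\sqrt{dT\log d})$ for swap regret, where all of them are.

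Between these lies the regret against relabelings that change $k$ actions. \citet{LSZ25} showed that one algorithm can achieve $\widetilde O(\sqrt{kT})$ for all $k$ simultaneously, and \citet{HLLZ25} sharpened this to $O(\sqrt{kT\log d})$. This is the bound that counting suggests, since there are about $d^{\Theta(k)}$ such relabelings.

Counting need not give the right answer, however. A relabeling acts on the learner's own play, so the learner has some control over how dangerous it is. In this paper we ask what the optimal interpolation between internal and swap regret is, and whether it helps to know $k$ in advance.

\subsection{Our results}

In each round the learner plays a distribution $p_t$ over $d$ actions and then sees a loss vector $\ell_t\in[0,1]^d$. The regret of action $i$ is
\[
r_i=\max_{j\in[d]}\sum_{t=1}^T p_{t,i}(\ell_{t,i}-\ell_{t,j}).
\]
The \emph{$k$-sparse swap regret} $\Reg_k$ is the sum of the $k$ largest $r_i$. Equivalently, it is the regret against the best map $\phi:[d]\to[d]$ that moves at most $k$ actions. Thus $\Reg_1$ is internal regret and $\Reg_d$ is swap regret.

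Our main result is that the optimal simultaneous guarantee is
\[
\Reg_k=\Theta\left(\sqrt{kT\log(ek)}\right)\qquad\text{for all }k\in[d].
\]
Theorem~\ref{thm:adaptive-upper} gives an algorithm that attains it. Theorem~\ref{thm:adaptive-lower} shows that it is optimal pointwise: if an algorithm guarantees $\Reg_k\le\psi(k)\sqrt{kT}$ for all $k$, with $\psi$ nondecreasing, then $\psi(k)=\Omega(\sqrt{\log(ek)})$ for every $k$.

We then study algorithms that are tuned to a single benchmark. Throughout the paper, let
\begin{equation}\label{eq:Lambda}
M=\min\{d/k,\ \log(ek)\},\qquad \Lambda=1+\log M .
\end{equation}

\begin{itemize}
\item If $k$ is known, regret $O(\Lambda\sqrt{kT})$ is achievable (Theorem~\ref{thm:known-upper}). The overhead over $\sqrt{kT}$ drops from $\sqrt{\log k}$ to $O(\log\log k)$.

\item Even if $k$ is known, regret $\Omega(\sqrt{\Lambda kT})$ is unavoidable (Theorem~\ref{thm:known-lower}). So the rate $\sqrt{kT}$ is attainable if and only if $k=O(1)$ or $k=\Omega(d)$. In the remaining cases our two bounds for known $k$ differ by a factor $\sqrt\Lambda$, which we do not close.

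\item For fixed $q$, the minimax value of $\|r\|_q$ has order $\sqrt{dT}$ if $q=1$, order $d^{1/q-1/2}\sqrt{T\log d}$ if $1<q\le2$, and order $\sqrt T$ if $q>2$ (Theorem~\ref{thm:norms}). One algorithm is optimal for all $q>1$.
\end{itemize}

The upper bounds hold for all $d$ and $T$. The lower bounds require $T\ge Cd^{10}$.

\subsection{Illustrative examples}

Two informal examples show where the logarithms come from.

First, suppose that one action, the leader, has constant loss. The other actions, which we call tickets, have independent noisy losses that are worse on average by a small multiple of $\sqrt{(\log d)/T}$. A learner who always plays the leader has internal regret of order $\sqrt{T\log d}$ against the luckiest ticket. A learner who plays the tickets uniformly loses about as much in total, but the loss is divided among $d-1$ actions, so every $r_i$ is tiny. A large set of competitors is therefore also a place to spread one's play. This is why $d$ does not appear in the optimal rate.

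Second, suppose that $k$ leaders take turns, each for $T/k$ rounds, and share a pool of $k$ tickets. Following the leaders gives $\Reg_k$ of order $\sqrt{kT\log k}$. Playing the pool costs little, because no single leader beats it over the whole horizon. The adversary can add an action that does beat the pool throughout, but then the learner can play that action instead. It must in turn be beaten by actions that are good on shorter intervals, and so on down to the leaders. This produces a tree whose levels share the small gap between the pool and the leaders.

A learner who cares only about $\Reg_k$ can play near the root and pay for just one level's share of the gap. That payment falls on very few actions, however, so a learner who must also control $\Reg_j$ for $j\ll k$ cannot afford it. This is why knowing $k$ matters.

\subsection{Prior work}

\paragraph{Internal and swap regret.} Algorithms with no internal regret go back to \citet{FV97} and \citet{HM00}. The bounds $O(\sqrt{T\log d})$ and $O(\sqrt{dT\log d})$ come from \citet{CL03}, \citet{SL05} and \citet{BM07}. Our algorithms follow the potential method of \citet{CL03} and use the usual fixed-point step (see also \citealp{GGM08}). Our contribution is in the choice of potentials. Power regularizers with exponent close to $1$ are a classical substitute for entropy \citep{Gen03}. The auxiliary weights in Section~\ref{sec:known} are modeled on the running maximum in pathwise proofs of Doob's inequality \citep{ABPST13}.

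\paragraph{Sparse and comparator-adaptive bounds.} The closest results are those of \citet{LSZ25} and \citet{HLLZ25} described above. Their algorithms also adapt to relabelings that are nearly constant. That class includes the comparators of external regret, for which $\log d$ is necessary, and we make no claim about it.

\paragraph{Lower bounds.} \citet{Sto05} proved an $\Omega(\sqrt T)$ bound for internal regret. \citet{Ito20} proved an $\Omega(\sqrt{dT\log d})$ bound for swap regret measured on sampled actions, which does not apply to the distributional regret studied here. For distributional swap regret, \citet{DDFG24} and \citet{PR24} obtained lower bounds of the form $\sqrt{d^{1-o(1)}T}$ by traversing a tree of actions with graded losses. We borrow this traversal, and add randomly thinned copies of the nodes, growing arities and a shared pool of tickets. Forcing the learner through many groups of actions in turn is also the idea behind the lower bound of \citet{AFFLS26} for linear swap regret.

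\section{Model and Preliminaries}

Logarithms are natural, $y_+=\max\{y,0\}$, and $\Delta_d$ is the probability simplex. We write $X_i$ for the $i$th row of a matrix $X$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We have not tried to optimize them.

\subsection{Sparse swap regret}

Fix $d\ge2$ and a horizon $T$, both known to the learner. An algorithm chooses $p_t\in\Delta_d$ as a function of $\ell_1,\dots,\ell_{t-1}\in[0,1]^d$. Its regret matrix is $R_{ij}=\sum_t p_{t,i}(\ell_{t,i}-\ell_{t,j})$, and $r_i=\max_jR_{ij}$. Since $R_{ii}=0$, we have $r_i\ge0$, and therefore
\begin{equation}\label{eq:dual}
\Reg_k=\max\Big\{\langle\lambda,r\rangle:\ \lambda\in[0,1]^d,\ \textstyle\sum_i\lambda_i\le k\Big\}.
\end{equation}
An algorithm \emph{guarantees} a bound if the bound holds on every loss sequence. Such a bound also holds at all times before $T$, because the remaining losses could be zero.

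It suffices to consider deterministic algorithms. On a fixed loss sequence, $\Reg_k$ and $\|r\|_q$ are convex in $(p_1,\dots,p_T)$. Replacing a randomized $p_t$ by its mean therefore preserves any bound on their expectations.

\subsection{The fixed-point step}

Both of our algorithms track $X=\eta R$ for a scale $\eta>0$, where $R$ is the regret matrix so far. Playing $p$ against $\ell$ adds
\[
v_i=\eta p_i(\ell_i\mathbf 1-\ell)
\]
to row $X_i$. Note that $\|v_i\|_\infty\le\eta p_i$.

\begin{lemma}\label{lem:fixed}
For every $\lambda\in(0,\infty)^d$ and row-stochastic matrix $P$, there is a $p\in\Delta_d$ with
\begin{equation}\label{eq:fixed}
\sum_ip_i\lambda_iP_{ij}=p_j\lambda_j\qquad\text{for all }j.
\end{equation}
Any such $p$ satisfies $\sum_i\lambda_i\langle P_i,v_i\rangle=0$ for every $\ell$.
\end{lemma}
\begin{proof}
Divide a stationary distribution of $P$ coordinatewise by $\lambda$ and normalize. For the second claim, the sum equals $\eta\sum_j\ell_j(p_j\lambda_j-\sum_ip_i\lambda_iP_{ij})=0$.
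\end{proof}

Besides this cancellation, we will use \eqref{eq:fixed} to limit how widely the rows of $P$ can be spread.

\subsection{Smoothing the maximum}

\begin{lemma}\label{lem:smooth}
Let $\zeta$ be continuous on $[0,1]$ and twice continuously differentiable on $(0,1]$. Suppose that $\zeta''\le-1/\chi$ there, for a positive nondecreasing function $\chi$, and set $\chi(0)=0$. Let $B(\pi)=\sum_j\zeta(\pi_j)$, and let $H$ be concave and differentiable with $H'>0$. Define
\[
f(x)=\max_{\pi\in\Delta_d}\ \langle\pi,x\rangle+H(B(\pi)),
\]
and let $\pi$ attain the maximum at $x$. Then for all $v\in\R^d$,
\[
0\le f(x+v)-f(x)-\langle\pi,v\rangle\le\kappa\|v\|_\infty^2,\qquad\text{where }\ \kappa=\frac{2\sum_j\chi(\pi_j)}{H'(B(\pi))}.
\]
In particular, $\nabla f(x)=\pi$ and $f$ is $1$-Lipschitz for $\|\cdot\|_\infty$. If $\zeta'(0^+)=\infty$, then all entries of $\pi$ are positive.
\end{lemma}
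\begin{proof}
The left inequality follows by using $\pi$ at $x+v$. If $\zeta'(0^+)=\infty$, moving a little mass to an empty coordinate would increase the objective, so $\pi$ is positive. In every case, then, $\nabla B(\pi)$ is finite.

Take $\pi'\in\Delta_d$ and let $\delta=\sum_j(\pi_j-\pi'_j)_+=\frac12\|\pi-\pi'\|_1$. Apply Taylor's theorem to the coordinates that decrease and concavity to the others. With Cauchy--Schwarz this gives
\[
B(\pi')-B(\pi)-\langle\nabla B(\pi),\pi'-\pi\rangle\le-\sum_{j:\pi'_j<\pi_j}\frac{(\pi_j-\pi'_j)^2}{2\chi(\pi_j)}\le-\frac{\delta^2}{2\sum_j\chi(\pi_j)}.
\]
Concavity of $H$ and first-order optimality of $\pi$ now yield $\langle\pi',x\rangle+H(B(\pi'))\le f(x)-\delta^2/\kappa$. Add $\langle\pi',v\rangle\le\langle\pi,v\rangle+2\delta\|v\|_\infty$ and maximize over $\delta$.
\end{proof}

\section{Competing with all sparsity levels at once}

\begin{theorem}\label{thm:adaptive-upper}
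For all $d$ and $T$, there is an algorithm which guarantees
\[
\sum_{i\in S}r_i^2\le CT\log(e|S|)\qquad\text{for every nonempty }S\subseteq[d].
\]
In particular, $\Reg_k\le\sqrt{CkT\log(ek)}$ for all $k\in[d]$.
\end{theorem}

The algorithm smooths each row of $X$ at a scale $b$ comparable to that row's current regret. Rows with small regret get a regularizer close to entropy, and rows with large regret get a higher power.

For $b>0$, let $L(b)=3+(\log(1/b))_+$ and $\beta(b)=1/L(b)\le1/3$. The function $L$ is nonincreasing, while $\sqrt b\,L(b)$ is nondecreasing. For $x\in\R^d$ with $m(x):=\max_jx_j\ge0$, define
\[
f_b(x)=\max_{\pi\in\Delta_d}\ \langle\pi,x\rangle+b\Big(2-\sum_j\pi_j^{1+\beta(b)}\Big),\qquad
h_b(x)=\frac{f_b(x)^3}{bL(b)},\qquad h(x)=\min_{b\ge d^{-1/2}}h_b(x).
\]
We have $m(x)+b\le f_b(x)\le m(x)+2b$. The minimum exists because $h_b(x)$ is continuous in $b$ and is at least $b^2/L(b)$.

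\begin{lemma}\label{lem:row}
Let $b$ attain the minimum at $x$. Write $m=m(x)$, $\pi=\nabla f_b(x)$ and $\lambda=3f_b(x)^2/(bL(b))$. Then:
\begin{enumerate}
\item[(a)] $h(x)\ge m^2/L(m)$ if $m>0$, and $h(0)\le9/d$.
\item[(b)] $\lambda\ge b/L(b)$ and $\lambda^2\le Ch(x)$.
\item[(c)] For every $v$ with $m(x+v)\ge0$,
\[
h(x+v)\le h(x)+\lambda\langle\pi,v\rangle+C\|v\|_\infty^2\sum_j\pi_j^{1-\beta(b)}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Using the scale $\bar m=\max\{m,d^{-1/2}\}$ shows that
\begin{equation}\label{eq:h-upper}
h(x)\le27\bar m^2/L(\bar m)\le9\bar m^2 .
\end{equation}
If $b\ge m$, then $h(x)\ge b^2/L(b)\ge m^2/L(m)$. If $b<m$, then $h(x)\ge m^3/(bL(b))\ge m^2/L(m)$. This proves (a).

In the case $b<m$, comparing $h(x)\ge m^3/(bL(b))$ with \eqref{eq:h-upper} gives $mL(m)\le27bL(b)$, and hence $\sqrt{m/b}\le27$. So in all cases $m\le729b$ and $b\le f_b(x)\le731b$. It follows that $b/L(b)\le\lambda\le Cb/L(b)$. Together with $h(x)\ge b^2/L(b)$, this proves (b).

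For (c), let $\epsilon=\|v\|_\infty$ and $Q=\sum_j\pi_j^{1-\beta(b)}\ge1$. Suppose first that $\epsilon\le b$, and let $u=f_b(x+v)-f_b(x)$, so that $|u|\le\epsilon$. Apply Lemma~\ref{lem:smooth} with $\zeta(y)=-y^{1+\beta(b)}$, $\chi(y)=L(b)y^{1-\beta(b)}$ and $H(y)=b(2+y)$. It gives $u\le\langle\pi,v\rangle+2L(b)Q\epsilon^2/b$. Therefore
\[
h(x+v)\le h_b(x+v)=h(x)+\lambda u+\frac{3f_b(x)u^2+u^3}{bL(b)}\le h(x)+\lambda\langle\pi,v\rangle+CQ\epsilon^2.
\]
If instead $\epsilon>b$, then \eqref{eq:h-upper} at $x+v$ gives $h(x+v)\le9(730\epsilon)^2$. Also $|\lambda\langle\pi,v\rangle|\le C\epsilon^2$, so (c) holds again.
\end{proof}

We can now describe the algorithm and bound its regret.

\begin{proof}[Proof of Theorem~\ref{thm:adaptive-upper}]
Set $\eta=T^{-1/2}$. In each round:
\begin{enumerate}
\item For each $i$, let $b_i$, $P_i$ and $\lambda_i$ be the quantities $b$, $\pi$ and $\lambda$ of Lemma~\ref{lem:row} at $x=X_i$.
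\item Play a solution $p$ of \eqref{eq:fixed}.
\end{enumerate}
We track the potential $\Psi=\sum_ih(X_i)$, which starts at a value of at most $9$.

Fix a round and an action $i$ with $p_i>0$, and write $\beta=\beta(b_i)$. Equation \eqref{eq:fixed} implies $P_{ij}\le p_j\lambda_j/(p_i\lambda_i)$. By H\"older's inequality, $\sum_j(p_j\lambda_j)^{2/3}\le\|\lambda\|_2^{2/3}$. Since $3\beta\le1$, Jensen's inequality gives
\[
\sum_jP_{ij}^{1-\beta}\le\Big(\sum_jP_{ij}^{2/3}\Big)^{3\beta}\le\Big(\frac{\|\lambda\|_2}{p_i\lambda_i}\Big)^{2\beta}.
\]
By Lemma~\ref{lem:row}(b), we have $\|\lambda\|_2^2\le C\Psi$ and $\lambda_i^{-2\beta}\le(L(b_i)/b_i)^{2/L(b_i)}\le e^4$. As $2\beta\le1$, the right-hand side is at most $C\sqrt{1+\Psi}/p_i$.

Now sum Lemma~\ref{lem:row}(c) over the rows. The linear terms cancel by Lemma~\ref{lem:fixed}, so the new potential $\Psi'$ satisfies
\[
\Psi'\le\Psi+C\sum_{i:p_i>0}\frac{p_i^2}{T}\cdot\frac{\sqrt{1+\Psi}}{p_i}=\Psi+\frac CT\sqrt{1+\Psi}.
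\]
Thus $\sqrt{1+\Psi}$ grows by at most $C/T$ per round, and the final potential is bounded by an absolute constant.

Let $x_i=r_i/\sqrt T$. By Lemma~\ref{lem:row}(a), $\sum_{i:x_i>0}x_i^2/L(x_i)\le C$. In a set $S$ of size $k$, the actions with $x_i\le k^{-1/2}$ contribute at most $1$ to $\sum_{i\in S}x_i^2$. The others have $L(x_i)\le3+\log k$, and contribute at most $C(3+\log k)$. The bound on $\Reg_k$ follows by Cauchy--Schwarz.
\end{proof}

\section{Lower bounds}

All of our lower bounds come from one construction, which forces a certain weighted sum of the $r_i$ to be large. We use the following standard fact. There is a $c_0\in(0,1]$ such that, for $2\le m\le n$ and independent uniform signs $\xi_{t,y}$,
\begin{equation}\label{eq:walk}
\E\max_{y\in[m]}\sum_{t=1}^n\xi_{t,y}\ge c_0\sqrt{n\log m}.
\end{equation}
For large $m$ see \citet{OP15}; for bounded $m$ it follows from Khintchine's inequality.

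\subsection{A hard instance for weighted regret}

Let $A=40/c_0^2$ and $N_0=1$. For $s\ge1$, define
\[
N_s=\prod_{j=1}^s\lceil\sqrt j\,\rceil,\qquad\rho_s=\lceil16As^2\rceil,\qquad W_s=\rho_s^{\lceil\sqrt s\,\rceil-1}.
\]
We have $\sqrt{s!}\le N_s\le s!$ and $\log W_s=O(\sqrt s\log(s+1))$. Hence $\sum_ss^aW_s/N_s$ converges for every $a$. Let $K_0=3+\sum_{s\ge1}W_s/N_s$, which is an absolute constant.

\begin{lemma}\label{lem:tree}
Let $\tau\ge0$ and $J\ge1$ be integers, and let $N=N_\tau$. Suppose that $d\ge K_0JN$ and $T\ge Cd^{10}$. There are a vector $\omega\in[0,\infty)^d$ and a distribution over loss sequences with the following properties.
\begin{enumerate}
\item[(a)] The vector $\omega$ has at most $K_0JN$ nonzero entries, and $\|\omega\|_\infty\le4\tau+1$. For each $a\in[1,\infty)$ we have $\|\omega\|_a^a\le C_aJN$, where $C_a$ depends only on $a$.
\item[(b)] Every algorithm that guarantees $\Reg_1\le d\sqrt T$ has
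\[
\E\langle\omega,r\rangle\ge c\sqrt{JNT\log(N+1)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Actions and weights.} We form $J$ disjoint blocks of actions. Each block is built on a tree of height $\tau$, in which a node of height $s$ has $\lceil\sqrt s\,\rceil$ children. Each of the $N$ leaves is one action. Each node of height $s\ge1$ owns $W_s$ actions, called its \emph{copies}. The block also contains $N+1$ actions called \emph{tickets}. A block thus has at most $K_0N$ actions. Actions that belong to no block are \emph{unused}.

Let $U$ be the union of the blocks, and let $U_s$ be the set of all copies at height $s$, so that $|U_s|=JNW_s/N_s$. For $1\le s\le\tau$, put
\[
\alpha_s=\frac14\Big(\frac1{s^2}+\frac1\tau\Big),\qquad\text{so that}\qquad\sum_s\alpha_s\le1\quad\text{and}\quad\frac1{\alpha_s}\le4\min\{s^2,\tau\}.
\]
Let $\omega$ equal $1+1/\alpha_s$ on $U_s$, $1$ on leaves and tickets, and $0$ on unused actions. Property (a) follows from the convergence noted above.

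\emph{Schedule.} Let $n=\lfloor T/(JN)\rfloor$ and $T'=JNn$. We visit the blocks in order. Within a block we visit the leaves from left to right, for $n$ rounds each. All losses after round $T'$ are zero. The \emph{period} of a node is the time spent on the leaves below it.

When the period of a node of height $s$ begins, all its copies become \emph{live}. At the end of each child's period except the last, a uniformly random subset containing a $1/\rho_s$ fraction of the live copies stays live. After the last child, none do. By the choice of $W_s$, exactly one copy is live for the whole period, and we call it the node's \emph{champion}. A leaf is live during its own period and is its own champion. Leaves and copies in the current block that are not live are \emph{idle}.

\emph{Losses.} Set
\[
\gamma=\frac{c_0}{32}\sqrt{\frac{\log(N+1)}n},\qquad\delta=\frac1{Ad^2}.
\]
The assumption on $T$ ensures that $T'\ge T/2$, $n\ge N+1$ and $A\gamma\le\delta/2$. With independent uniform signs $\xi_{t,y}$, the losses in round $t$ are as follows. They all lie in $[0,1]$.
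\begin{center}
\begin{tabular}{l|l}
action & loss\\\hline
current leaf & $1/4$\\
live copy at height $s$ & $1/4+(\alpha_1+\dots+\alpha_s)\gamma$\\
ticket $y$ of the current block & $1/4+2\gamma-\xi_{t,y}/4$\\
idle action & $1/4+A\gamma$\\
action of a later block & $1/4+\delta$\\
action of an earlier block, or unused action & $1$
\end{tabular}
\end{center}
Two actions of the same block have equal losses whenever that block is not current. Such rounds do not affect their entry of $R$.

Let $m_s$, $m_{\rm tic}$, $m_{\rm idle}$ and $m_{\rm out}$ be the expected total probability that the learner places, over the first $T'$ rounds, on live copies at height $s$, on current tickets, on idle actions, and outside the current block. Their sum $D$ is the expected mass placed off the current leaf. Write $\bar r(S)=\E\sum_{i\in S}r_i$. Steps 1--3 bound $D$ in terms of the regret, and Step 4 shows that the leaves have large regret when $D$ is small.

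\emph{Step 1: mass outside the current block.} Fix a block, a leaf $x$ in it, and an action $u$ outside it. Let $m$ be the expected mass on $u$ during this block. At the end of the block, $R_{ux}\le d\sqrt T$ by the algorithm's guarantee.

If $u$ belongs to a later block, then $u$ and $x$ had equal losses before this block, so $\E R_{ux}\ge\delta m/2$ at that time. Otherwise $\E R_{ux}\ge m/2-\delta T'$, because in earlier rounds $x$ had loss $1/4+\delta$ and $u$ had conditional mean loss at least $1/4$. In both cases $m\le2d\sqrt T/\delta+2\delta T'$. There are at most $d^2$ pairs of a block and an action, so
\[
m_{\rm out}\le2Ad^5\sqrt T+2T'/A\le3T'/A.
\]

\emph{Step 2: mass on tickets and idle actions.} The champion of the root has loss at most $1/4+\gamma$ throughout its block. Replacing every ticket by this champion gives $\bar r(U)\ge\gamma m_{\rm tic}$. Replacing every leaf and copy by it gives $\bar r(U)\ge\gamma((A-1)m_{\rm idle}-T')$. Hence
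\[
m_{\rm tic}+m_{\rm idle}\le2T'/A+2\bar r(U)/\gamma .
\]

\emph{Step 3: mass on live copies.} A copy $u\in U_s$ stops being live at the end of the period of some child of its node. Replace $u$ by that child's champion. Per unit of mass on $u$, this gains $\alpha_s\gamma$ during that child's period and loses at most $A\gamma$ during the periods of earlier children. At all other times the two actions have equal losses.

Consider a round in which $u$ is live. Given the past, the probability that $u$ outlasts the current child is at most $1/\rho_s\le\alpha_s/(4A)$. The expected gain per unit of mass is therefore at least $\gamma(\alpha_s-2A/\rho_s)\ge\gamma\alpha_s/2$. This shows that $m_s\le2\bar r(U_s)/(\gamma\alpha_s)$.

Since $\E\langle\omega,r\rangle=\bar r(U)+\sum_s\bar r(U_s)/\alpha_s$, the three steps combine to give
\begin{equation}\label{eq:D}
\gamma D\le5\gamma T'/A+2\,\E\langle\omega,r\rangle .
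\end{equation}

\emph{Step 4: regret of the leaves.} Fix a leaf $x$ with period $I$, and let $D_x=\E\sum_{t\in I}(1-p_{t,x})$. Let $Y$ be the ticket of its block that maximizes $\sum_{t\in I}\xi_{t,y}$, with ties broken by index.

For rounds $t\notin I$ of the block, we have $\E[p_{t,x}\xi_{t,Y}]=0$. Indeed, before $I$ the ticket $Y$ is independent of everything up to round $t$, and after $I$ it is determined by the past. Since $A\ge2$, these rounds contribute a nonnegative amount to $\E R_{xY}$. Therefore
\[
\E r_x\ge-2\gamma n+\frac14\,\E\max_y\sum_{t\in I}\xi_{t,y}-\frac14\,\E\max_y\sum_{t\in I}(1-p_{t,x})\xi_{t,y}.
\]
For each $y$ and each $\theta>0$, the variable
\[
\exp\Big(\theta\sum_{t\in I}(1-p_{t,x})\xi_{t,y}-\frac{\theta^2}2\sum_{t\in I}(1-p_{t,x})^2\Big)
\]
has mean at most $1$. Summing over $y$ and applying Jensen's inequality bounds the last expected maximum by $\log(N+1)/\theta+\theta D_x/2$. Take $\theta=(2/c_0)\sqrt{\log(N+1)/n}$ and use \eqref{eq:walk}. By the definitions of $\gamma$ and $A$, this gives
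\[
\E r_x\ge2\gamma n-(A/5)\gamma D_x.
\]
Sum over all $JN$ leaves and apply \eqref{eq:D}:
\[
\E\langle\omega,r\rangle\ge2\gamma T'-(A/5)\gamma D\ge\gamma T'-(2A/5)\,\E\langle\omega,r\rangle .
\]
Since $\gamma T'=(c_0/32)\sqrt{JNT'\log(N+1)}$, property (b) follows.
\end{proof}

\subsection{A lower bound for known sparsity}

The arities grow so that a tree of height $\tau$ has $e^{\Omega(\tau\log\tau)}$ leaves. The extra $\log\tau$ in this exponent is the source of the factor $\Lambda$ below.

\begin{theorem}\label{thm:known-lower}
Let $k\in[d]$ and $T\ge Cd^{10}$. Every algorithm has $\Reg_k\ge c\sqrt{\Lambda kT}$ on some loss sequence.
\end{theorem}
\begin{proof}
Since $\Lambda k\le d$, we may assume that the algorithm guarantees $\Reg_1\le d\sqrt T$.

If $d<K_0$, use independent uniform $\{0,1\}$ losses. By \eqref{eq:walk}, the external regret $\max_j\sum_iR_{ij}$ has mean at least $c\sqrt T$. It is at most $d\,\Reg_1$, and $d$, $k$ and $\Lambda$ are bounded, so the claim follows.

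Now let $d\ge K_0$. Take $\tau=\lfloor\sqrt M\rfloor$ if $d\ge K_0k$, and $\tau=0$ otherwise. In both cases $\log(\tau+2)\ge c\Lambda$ and $\tau+1\le2d/k$. Let $Z=\min\{k(\tau+1),d/K_0\}$, so that $Z\ge k(\tau+1)/(2K_0)$.

We claim that $N_\tau\le Z$. This is clear if $\tau=0$. Otherwise $N_\tau\le\tau!\le e^{\tau^2-1}\le e^{M-1}\le k\le Z$. We can therefore apply Lemma~\ref{lem:tree} with $J=\lfloor Z/N_\tau\rfloor$, for which $Z/2\le JN_\tau\le Z$. By \eqref{eq:dual} and property (a),
\[
\langle\omega,r\rangle\le\max\{\|\omega\|_\infty,\|\omega\|_1/k\}\,\Reg_k\le C(\tau+1)\Reg_k .
\]
Property (b) and the bound $N_\tau\ge\sqrt{\tau!}$ now give
\[
\E\,\Reg_k\ge c\sqrt{\frac{kT\log(N_\tau+1)}{\tau+1}}\ge c\sqrt{kT\log(\tau+2)}\ge c\sqrt{\Lambda kT}.\qedhere
\]
\end{proof}

\subsection{The simultaneous guarantee is tight}

\begin{theorem}\label{thm:adaptive-lower}
Let $T\ge Cd^{10}$, and let $\psi:[d]\to[0,\infty)$ be nondecreasing (it may depend on $d$ and $T$). If an algorithm guarantees $\Reg_k\le\psi(k)\sqrt{kT}$ for all $k\in[d]$, then $\psi(k)\ge c\sqrt{\log(ek)}$ for all $k\in[d]$.
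\end{theorem}
\begin{proof}
If $\psi(1)>d$ there is nothing to prove, so we may assume that $\Reg_1\le d\sqrt T$ is guaranteed. Theorem~\ref{thm:known-lower} gives $\psi(1)\ge c$, which handles $k<K_0$.

For $k\ge K_0$, let $\tau$ be the largest integer with $K_0N_\tau\le k$, and let $N=N_\tau$. Since $N_\tau\ge\tau$, we have $N_{\tau+1}\le(N+1)^2$, and so $\log(N+1)\ge c\log(ek)$. Apply Lemma~\ref{lem:tree} with $J=1$.

The support of $\omega$ has size at most $K_0N\le k$. For $j\le k$, the $j$th largest entry of $r$ is at most $\Reg_j/j\le\psi(k)\sqrt{T/j}$. By H\"older's inequality,
\[
\langle\omega,r\rangle\le\|\omega\|_3\,\psi(k)\sqrt T\Big(\sum_{j\le K_0N}j^{-3/4}\Big)^{2/3}\le CN^{1/3}\,\psi(k)\sqrt T\,N^{1/6}=C\psi(k)\sqrt{NT}.
\]
Comparing this with property (b) gives $\psi(k)\ge c\sqrt{\log(N+1)}$.
\end{proof}

\section{Competing with a known sparsity level}\label{sec:known}

Theorem~\ref{thm:adaptive-lower} uses the guarantees at all levels up to $k$. We now show that a learner who targets the single level $k$ can do much better.

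\begin{theorem}\label{thm:known-upper}
For all $d$, $T$ and $k\in[d]$, there is an algorithm which guarantees $\Reg_k\le71\Lambda\sqrt{kT}$.
\end{theorem}

We regularize each row with a bounded function of a modified entropy. A bounded regularizer has little curvature at rows of high entropy, so we must show that such rows are rarely played. To arrange this, we give each action a weight that grows when many rows point to it.

\subsection{The potential}

For $z\ge0$, let
\[
g(z)=1+\int_0^z\frac{du}{1+\log(1+u)}.
\]
This function is increasing, concave and $1$-Lipschitz. Since $1+\log y\le2\sqrt y$, it satisfies $\sqrt{1+z}\le g(z)\le1+z$. With $M$ and $\Lambda$ as in \eqref{eq:Lambda}, define
\[
B(\pi)=\sum_j\pi_j\,g\Big(\log\frac1{\pi_j}\Big)\ge1,\qquad H(y)=\frac1Z\int_1^y\frac{1+\log u}{u(1+u/M)}\,du,
\]
where $Z$ is chosen so that $H(\infty)=1$. Splitting the integral at $M$ gives $Z\le2+2\log M+\frac12\log^2M\le2\Lambda^2$. The function $H$ is increasing and concave. Let
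\[
f(x)=\max_{\pi\in\Delta_d}\ \langle\pi,x\rangle+H(B(\pi)),
\]
so that $\max_jx_j\le f(x)\le\max_jx_j+1$.

To apply Lemma~\ref{lem:smooth}, write $z=\log(1/y)$ and $\zeta(y)=yg(z)$. Then $\zeta'(0^+)=\infty$ and $\zeta''(y)=-(g'(z)-g''(z))/y$. So we can take $\chi(y)=y(1+\log(1+z))$, which is nondecreasing in $y$. Since $1+z\le g(z)^2$, Jensen's inequality gives $\sum_j\chi(\pi_j)\le1+2\log B(\pi)$. The lemma therefore holds with
\begin{equation}\label{eq:kappa}
\kappa\le8\Lambda^2\big(B(\pi)+B(\pi)^2/M\big).
\end{equation}

Next we aggregate the rows with a smoothed version of \eqref{eq:dual}:
\[
\Gamma(y)=\max\Big\{\langle\lambda,y\rangle-\tfrac12\|\lambda\|_2^2:\ \lambda\in[k/d,1]^d,\ \textstyle\sum_i\lambda_i\le2k\Big\}.
\]
By strong concavity, the maximizer is $\lambda=\nabla\Gamma(y)$, and $\Gamma(y+u)\le\Gamma(y)+\langle\lambda,u\rangle+\frac12\|u\|_2^2$.

Finally, for weights $w\in[1,\infty)^d$, let $a(w)$ be the vector with entries $1/(1+\log w_j)$, and define
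\[
F_i(X,w)=w_i\,f\big(X_i/w_i+a(w)\big),\qquad\Psi(X)=\min_{w\in[1,\infty)^d}\Gamma(F(X,w)).
\]
Since $X_{ii}=0$, we have $F_i\ge w_i/(1+\log w_i)$. The objective thus tends to infinity with $w$, and the minimum is attained.

In each round, the algorithm does the following:
\begin{enumerate}
\item Find a minimizer $w$. Set $P_i=\nabla f(X_i/w_i+a(w))$ and $\lambda=\nabla\Gamma(F(X,w))$.
\item Play a solution $p$ of \eqref{eq:fixed}.
\end{enumerate}
All entries of $P$ are positive, and hence so are all entries of $p$.

\subsection{Rows of high entropy are rarely played}

\begin{lemma}\label{lem:entropy}
In every round, the numbers $B_i=B(P_i)$ satisfy
\[
\sum_i\frac{\lambda_ip_i^2}{w_i}\Big(B_i+\frac{B_i^2}M\Big)\le31.
\]
\end{lemma}
\begin{proof}
At a minimizer, the partial derivative of $\Gamma(F(X,w))$ in $w_j$ is nonnegative. It equals
\[
\lambda_j\big(H(B_j)+\langle P_j,a(w)\rangle\big)-\frac{\sum_i\lambda_iw_iP_{ij}}{w_j(1+\log w_j)^2}.
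\]
The first term is at most $2\lambda_j$, so
\begin{equation}\label{eq:balance}
\sum_i\lambda_iw_iP_{ij}\le2\lambda_jw_j(1+\log w_j)^2 .
\end{equation}

Consider the flow $\mu_{ij}=p_i\lambda_iP_{ij}$. By \eqref{eq:fixed}, its two marginals are equal, and its total mass is at most $1$. Give action $i$ the height $z_i=\log(w_i/p_i)\ge0$. We show that \eqref{eq:balance} limits how far the flow descends in one step, and hence also how far it climbs.

Let $U_{ij}=z_i-z_j-\log(2(1+z_j)^2)$. Since $z_j\ge\log w_j$, inequality \eqref{eq:balance} gives
\[
\sum_{i,j}\mu_{ij}e^{U_{ij}}=\sum_j\frac{p_j}{2w_j(1+z_j)^2}\sum_i\lambda_iw_iP_{ij}\le\sum_jp_j\lambda_j\le1 .
\]
By concavity of $g$,
\[
(g(z_i)-g(z_j))_+\le g'(z_j)\big((U_{ij})_++\log2+2\log(1+z_j)\big)\le e^{U_{ij}}+2.
\]
Thus $\sum_{i,j}\mu_{ij}(g(z_i)-g(z_j))_+\le3$. Because the marginals are equal, $\sum_{i,j}\mu_{ij}(g(z_i)-g(z_j))=0$, and the negative parts obey the same bound:
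\begin{equation}\label{eq:climb}
\sum_ip_i\lambda_iE_i\le3,\qquad\text{where }\ E_i=\sum_jP_{ij}(g(z_j)-g(z_i))_+.
\end{equation}

We next relate $E_i$ to $B_i$. Since $z_j\ge\log(1/p_j)$ and $g$ is increasing and $1$-Lipschitz,
\[
g\Big(\log\frac1{P_{ij}}\Big)\le g(z_j)+\Big(\log\frac{p_j}{P_{ij}}\Big)_+\le g(z_j)+\frac{p_j}{P_{ij}}.
\]
Averaging over $j\sim P_i$ gives $B_i\le1+g(z_i)+E_i\le2+z_i+E_i$. Using $p_i/w_i=e^{-z_i}$ and \eqref{eq:climb}, we obtain
\begin{equation}\label{eq:first-sum}
\sum_i\frac{\lambda_ip_i^2B_i}{w_i}\le\sum_ip_ie^{-z_i}(2+z_i)+3\le5 .
\end{equation}

It remains to bound the terms with $B_i^2/M$. If $M=d/k$, then $1/M\le\lambda_i$, and so
\[
\sum_i\frac{\lambda_ip_i^2B_i^2}{Mw_i}\le2\sum_ip_ie^{-z_i}(2+z_i)^2+2\sum_i(p_i\lambda_iE_i)^2\le8+18=26.
\]

Otherwise $M=\log(ek)$. Equation \eqref{eq:fixed} gives $P_{ij}\le p_j\lambda_j/(p_i\lambda_i)$, so by Cauchy--Schwarz, $\sum_j\sqrt{P_{ij}}\le\sqrt{2k/(p_i\lambda_i)}$. Let $y_i=\log(2/(p_i\lambda_i))$. By Jensen's inequality,
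\[
B_i\le1+\sum_jP_{ij}\log\frac1{P_{ij}}\le1+2\log\sum_j\sqrt{P_{ij}}\le M+y_i .
\]
Since $M\ge1$, it follows that $B_i^2/M\le B_i+y_i(1+y_i)$. Moreover, $p_i\lambda_iy_i(1+y_i)=2e^{-y_i}y_i(1+y_i)\le2$. With \eqref{eq:first-sum}, the terms in question sum to at most $7$.
\end{proof}

The regret bound now follows from the potential argument.

\begin{proof}[Proof of Theorem~\ref{thm:known-upper}]
Choosing $w=\mathbf1$ shows that $\Psi(0)\le4k$. At the end of the game, $F_i\ge\eta r_i\ge0$ for every $w$. Taking $\lambda_i=1$ on the $k$ largest entries of $r$, and $\lambda_i=k/d$ elsewhere, shows that $\Psi(X)\ge\eta\Reg_k-k$.

To bound the increase of $\Psi$ in one round, keep $w$ fixed. Let $u_i$ be the change in $F_i$. By Lemma~\ref{lem:smooth} and \eqref{eq:kappa}, we have $|u_i|\le\eta p_i$ and
\[
u_i\le\langle P_i,v_i\rangle+8\Lambda^2\eta^2\,\frac{p_i^2}{w_i}\Big(B_i+\frac{B_i^2}M\Big).
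\]
By Lemmas~\ref{lem:fixed} and~\ref{lem:entropy}, the potential increases by at most
\[
\langle\lambda,u\rangle+\tfrac12\|u\|_2^2\le248\Lambda^2\eta^2+\tfrac12\eta^2\le249\Lambda^2\eta^2.
\]
Hence $\Reg_k\le5k/\eta+249\Lambda^2\eta T$. Setting $\eta=\sqrt{k/T}/(7\Lambda)$ proves the theorem.
\end{proof}

\section{Interpolating with norms}

A second way to pass from swap regret $\|r\|_1$ to internal regret $\|r\|_\infty$ is through the $\ell_q$ norms. Here our bounds match for every $q$.

\begin{theorem}\label{thm:norms}
Fix $q\in[1,\infty]$ and let $T\ge Cd^{10}$. Up to constants depending only on $q$, the best bound on $\|r\|_q$ that an algorithm can guarantee is
\[
\begin{cases}
\sqrt{dT}&\text{if }q=1,\\
d^{1/q-1/2}\sqrt{T\log d}&\text{if }1<q\le2,\\
\sqrt T&\text{if }2<q\le\infty.
\end{cases}
\]
The algorithm of Theorem~\ref{thm:adaptive-upper} attains this rate for every $q>1$.
\end{theorem}
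\begin{proof}
For $q=1$, apply Theorems~\ref{thm:known-lower} and~\ref{thm:known-upper} with $k=d$, where $\Lambda=1$.

For $q>2$, Theorem~\ref{thm:adaptive-upper} bounds the $j$th largest entry of $r$ by $\sqrt{CT\log(ej)/j}$. This sequence has $\ell_q$ norm $O_q(\sqrt T)$. The lower bound follows from $\|r\|_q\ge\Reg_1$ and Theorem~\ref{thm:known-lower}.

For $1<q\le2$, the upper bound follows from $\|r\|_q\le d^{1/q-1/2}\|r\|_2$ and Theorem~\ref{thm:adaptive-upper}. If $d<K_0$, the lower bound again follows from $\|r\|_q\ge\Reg_1$. Otherwise, let $\tau$ be the largest integer with $K_0N_\tau\le d$, and let $J=\lfloor d/(K_0N_\tau)\rfloor$. Then $JN_\tau=\Theta(d)$, and $\log(N_\tau+1)\ge c\log d$ as in the proof of Theorem~\ref{thm:adaptive-lower}. We may assume that $\Reg_1\le d\sqrt T$ is guaranteed, since the claim is immediate otherwise. Lemma~\ref{lem:tree} and H\"older's inequality then give
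\[
c\sqrt{dT\log d}\le\E\langle\omega,r\rangle\le\|\omega\|_{q/(q-1)}\,\E\|r\|_q=O_q(d^{1-1/q})\,\E\|r\|_q.\qedhere
\]
\end{proof}

\section{Conclusion}

For long horizons, the optimal guarantee against relabelings of $k$ actions, for all $k$ at once, is $\Theta(\sqrt{kT\log(ek)})$. It depends on how many actions are relabeled and not on how many are available. A learner who knows $k$ can reduce the overhead to a power of $\log\log k$, and can remove it only at the two ends of the range. Two questions remain open: the exact power of $\Lambda$ for known $k$, which lies between $1/2$ and $1$, and the optimal rates at horizons shorter than our lower bounds require.

\begin{thebibliography}{99}

\bibitem[Acciaio et~al.(2013)]{ABPST13}
B.~Acciaio, M.~Beiglb\"ock, F.~Penkner, W.~Schachermayer, and J.~Temme. A trajectorial interpretation of Doob's martingale inequalities. \emph{Annals of Applied Probability}, 2013.

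\bibitem[Anagnostides et~al.(2026)]{AFFLS26}
I.~Anagnostides, G.~Farina, M.~Fishelson, H.~Luo, and J.~Schneider. Swap regret minimization through response-based approachability. arXiv:2602.06264, 2026.

\bibitem[Blum and Mansour(2007)]{BM07}
A.~Blum and Y.~Mansour. From external to internal regret. \emph{Journal of Machine Learning Research}, 2007.

\bibitem[Cesa-Bianchi and Lugosi(2003)]{CL03}
N.~Cesa-Bianchi and G.~Lugosi. Potential-based algorithms in on-line prediction and game theory. \emph{Machine Learning}, 2003.

\bibitem[Dagan et~al.(2024)]{DDFG24}
Y.~Dagan, C.~Daskalakis, M.~Fishelson, and N.~Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. In \emph{STOC}, 2024.

\bibitem[Foster and Vohra(1997)]{FV97}
D.~Foster and R.~Vohra. Calibrated learning and correlated equilibrium. \emph{Games and Economic Behavior}, 1997.

\bibitem[Gentile(2003)]{Gen03}
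C.~Gentile. The robustness of the $p$-norm algorithms. \emph{Machine Learning}, 2003.

\bibitem[Gordon et~al.(2008)]{GGM08}
G.~Gordon, A.~Greenwald, and C.~Marks. No-regret learning in convex games. In \emph{ICML}, 2008.

\bibitem[Hait et~al.(2025)]{HLLZ25}
S.~Hait, P.~Li, H.~Luo, and M.~Zhang. Comparator-adaptive $\Phi$-regret: Improved bounds, simpler algorithms, and applications to games. In \emph{NeurIPS}, 2025.

\bibitem[Hart and Mas-Colell(2000)]{HM00}
S.~Hart and A.~Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica}, 2000.

\bibitem[Ito(2020)]{Ito20}
S.~Ito. A tight lower bound and efficient reduction for swap regret. In \emph{NeurIPS}, 2020.

\bibitem[Lu et~al.(2025)]{LSZ25}
Z.~Lu, Y.~J.~Sun, and Z.~Zhang. Sparsity-based interpolation of external, internal and swap regret. arXiv:2502.04543, 2025.

\bibitem[Orabona and P\'al(2015)]{OP15}
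F.~Orabona and D.~P\'al. Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice. arXiv:1511.02176, 2015.

\bibitem[Peng and Rubinstein(2024)]{PR24}
B.~Peng and A.~Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In \emph{STOC}, 2024.

\bibitem[Stoltz(2005)]{Sto05}
G.~Stoltz. \emph{Incomplete information and internal regret in prediction of individual sequences}. PhD thesis, Universit\'e Paris-Sud, 2005.

\bibitem[Stoltz and Lugosi(2005)]{SL05}
G.~Stoltz and G.~Lugosi. Internal regret in on-line portfolio selection. \emph{Machine Learning}, 2005.

\end{thebibliography}
\end{document}
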